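# A Pigeonhole Proof of Optimal One-Sided Kolmogorov Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Computations that estimate the probability of meeting a deadline stay tractable if their intermediate random variables are replaced by ones with small support. Cohen, Grinshpoun, and Weiss (2018) proved that, for a random variable with $n$ possible values, a best replacement with at most $m$ values under the one-sided Kolmogorov error is obtained by merging consecutive values. They also showed that it can be found in $O(n^3)$ time and $O(n^2)$ memory. We give a short, self-contained proof of this result. When the greedy trimming scan keeps more than $m$ points, the pigeonhole principle turns those points into a lower bound on the optimal error that exceeds the scan's threshold. This shows at once that a consecutive optimum exists. Raising the threshold to the bound and repeating finds that optimum in $O(n^3)$ arithmetic operations and $O(n)$ memory. The optimality of the original OptApprox algorithm follows as a corollary.

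## 1 Introduction

When task durations are uncertain, the probability that a plan ends by time $T$ is $F_X(T)$, where $X$ is the makespan and $F_X$ is its cumulative distribution function (CDF). Adding up durations can make the support of $X$ exponentially large, so intermediate variables have to be trimmed. A one-sided approximation does this with an error of known sign: it replaces $X$ by a variable $X'$ with at most $m$ values such that $F_X\le F_{X'}\le F_X+\varepsilon$.

Cohen, Shimony, and Weiss (2015) introduced a linear-time scan, Trim, that meets a prescribed $\varepsilon$. Cohen, Grinshpoun, and Weiss (2018) solved the problem of minimizing $\varepsilon$ for a prescribed $m$. For $X$ with a finite support of size $n$ and any $m\ge1$, their Theorems 1–3 state that:

1. some optimal approximation is *consecutive*, that is, it merges runs of adjacent values into their smallest members;
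2. their OptApprox algorithm returns an optimal approximation;
3. the computation takes $O(n^3)$ time and $O(n^2)$ memory.

Their proof transforms an arbitrary optimal approximation twice and then solves a bottleneck path problem. Later work obtained faster algorithms (Cohen and Weiss 2019; Cohen, Grinshpoun, and Weiss 2022; 2024). In the one-sided treatment of 2022, one proves that a greedy scan is optimal for each fixed error, locates the optimal error in a list of candidates, and searches that list.

In this paper we derive all three statements from one observation. A CDF with at most $m$ jumps cannot take distinct positive values at $m+1$ points. Hence a scan that keeps too many points certifies that its threshold was too low, and also supplies a larger threshold that is safe to try next. No competing approximation has to be modified, and no path algorithm or search procedure is needed. The scan is Trim, and related ideas are known in clustering and load balancing (see Section 5). Our contribution is the shorter proof, not a better running time.

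Section 2 shows the idea on an example. Section 3 contains the definitions and the complete proof. Section 4 compares it with the earlier proofs, and Section 5 discusses related work.

## 2 A Motivating Example: A Task with Six Possible Durations

Consider the following duration, taken from Example 3 of Cohen, Grinshpoun, and Weiss (2018), and let $m=3$.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $F_X(t)$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.6 | 1 |

Scan from left to right. Keep the first point, and then keep a point whenever $F_X$ has grown by more than $0.1$ since the last point kept. This keeps $1,3,5,6$, which is one point too many.

The failure is informative. At any two of these four deadlines, the values of $F_X$ differ by at least $0.2$. A one-sided approximation with three values must assign the same probability to two of the deadlines, so its error is at least $0.2$.

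Now scan again with threshold $0.2$. This keeps $1,4,6$. Rounding $X$ down to these points has error $0.2$, which we already know cannot be improved.

## 3 An Optimal Approximation by Pigeonhole

### Problem Statement

Fix an integer $m\ge1$ and a real random variable $X$ with finite support $S=\{x_1<\dots<x_n\}$. Write $F=F_X$. The first two definitions are those of Cohen, Grinshpoun, and Weiss (2018).

**Definition 1.** We write $X\preceq_{\varepsilon,m}X'$ if $X'$ has at most $m$ possible values and $F(t)\le F_{X'}(t)\le F(t)+\varepsilon$ for all real $t$.

**Definition 2.** The *optimal error* is $\varepsilon^*=\inf\{\varepsilon : X\preceq_{\varepsilon,m}X'\text{ for some }X'\}$.

Since the constant $x_1$ qualifies with $\varepsilon=1$, we have $0\le\varepsilon^*\le1$. The task is to find $X'$ with $X\preceq_{\varepsilon^*,m}X'$. The input is the probability table of $X$, and arithmetic operations and comparisons are exact and have unit cost.

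### The RaiseTrim Algorithm

We describe a consecutive approximation by the points that it keeps.

**Definition 3.** A *grid* is a set $A=\{a_1<\dots<a_k\}\subseteq S$ with $a_1=x_1$. Put $a_{k+1}=\infty$. Let $X_A$ be $X$ rounded down to $A$, so that $X_A=a_i$ when $a_i\le X<a_{i+1}$. The *width* and the *gap* of $A$ are

$$
w(A)=\max_{1\le i\le k}\Pr(a_i<X<a_{i+1}),\qquad
g(A)=\min_{1\le i<k}\bigl(F(a_{i+1})-F(a_i)\bigr),
$$

with $g(A)=\infty$ if $k=1$.

The variables $X_A$ are exactly the consecutive approximations of $X$, with blocks $S\cap[a_i,a_{i+1})$. A small grid bounds $\varepsilon^*$ from above, and a large grid bounds it from below.

**Lemma 1.** *Let $A$ be a grid.*

*(a) If $|A|\le m$, then $X\preceq_{w(A),m}X_A$. In particular, $\varepsilon^*\le w(A)$.*

*(b) If $|A|>m$, then $g(A)\le\varepsilon^*$.*

*Proof.* (a) For $t<a_1$ both CDFs vanish. For $a_i\le t<a_{i+1}$ we have $X_A\le t$ exactly when $X<a_{i+1}$, so

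$$F_{X_A}(t)-F(t)=\Pr(t<X<a_{i+1})\in[0,w(A)].$$

(b) Let $X\preceq_{\varepsilon,m}X'$. The function $F_{X'}$ is nondecreasing and takes at most $m$ positive values. It is positive on $A$, because $F$ is. Since $|A|>m$, it takes the same value at two neighbors $a_i,a_{i+1}\in A$. Then

$$F(a_{i+1})\le F_{X'}(a_{i+1})=F_{X'}(a_i)\le F(a_i)+\varepsilon,$$

so $g(A)\le\varepsilon$. Take the infimum over $\varepsilon$. $\square$

The Trim scan produces a grid whose width and gap lie on opposite sides of its threshold.

**Definition 4.** For $\varepsilon\ge0$, the grid $A_\varepsilon$ is built by scanning $S$ in increasing order. Keep $x_1$. Keep each later point $x$ if and only if $F(x)-F(a)>\varepsilon$, where $a$ is the last point kept so far.

The rule for skipping a point gives the first inequality below, and the rule for keeping one gives the second:

$$w(A_\varepsilon)\le\varepsilon<g(A_\varepsilon).\tag{1}$$

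**Theorem 1.** *The grid $A=A_{\varepsilon^*}$ satisfies $|A|\le m$ and $w(A)\le\varepsilon^*$. Hence the consecutive approximation $X_A$ satisfies $X\preceq_{\varepsilon^*,m}X_A$.*

*Proof.* If $|A|>m$, then (1) and Lemma 1(b) give $\varepsilon^*<g(A)\le\varepsilon^*$, which is impossible. So $|A|\le m$, and the rest follows from (1) and Lemma 1(a). $\square$

The same two inequalities also compute $\varepsilon^*$.

> **Algorithm 1:** $\mathrm{RaiseTrim}(X,m)$
>
> 1. $\varepsilon\leftarrow0$
> 2. **while** $|A_\varepsilon|>m$ **do** $\varepsilon\leftarrow g(A_\varepsilon)$
> 3. **return** $X_{A_\varepsilon}$

**Theorem 2.** *RaiseTrim stops after at most $\binom n2$ updates, with $\varepsilon=\varepsilon^*$. Thus $X\preceq_{\varepsilon^*,m}\mathrm{RaiseTrim}(X,m)$.*

*Proof.* By (1) and Lemma 1(b), every update strictly increases $\varepsilon$ and leaves it at most $\varepsilon^*$. Every new value is one of the differences $F(x_j)-F(x_i)$ with $i<j$, so there are at most $\binom n2$ updates. On exit $|A_\varepsilon|\le m$, so Lemma 1(a) and (1) give $\varepsilon^*\le w(A_\varepsilon)\le\varepsilon\le\varepsilon^*$. The output is therefore the variable of Theorem 1. $\square$

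**Theorem 3.** *RaiseTrim runs in $O(n^3)$ time and $O(n)$ memory.*

*Proof.* Sort the input and tabulate $F$ on $S$ once. One pass over this table yields $A_\varepsilon$ and $g(A_\varepsilon)$, and there are $O(n^2)$ passes. One more pass yields the probabilities of the output. Only the table and the current grid are stored. $\square$

This completes the solution of the problem. To recover the original statements literally, we also treat OptApprox itself. That algorithm uses the graph on $S\cup\{\infty\}$ that has an edge $(u,v)$ of weight $\Pr(u<X<v)$ for every $u<v$. Among the paths from $x_1$ to $\infty$ with at most $m$ edges, it selects one whose heaviest edge is lightest. For each edge $(u,v)$ of that path, it assigns probability $\Pr(u\le X<v)$ to $u$.

**Corollary 1.** *However ties are broken, $X\preceq_{\varepsilon^*,m}\mathrm{OptApprox}(X,m)$. OptApprox can be carried out in $O(n^3)$ time and $O(n^2)$ memory.*

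*Proof.* A path from $x_1$ to $\infty$ is a grid $A$ followed by $\infty$. It has $|A|$ edges, its heaviest edge weighs $w(A)$, and the resulting output is $X_A$. By Lemma 1(a) and Theorem 1, the least width of a grid with at most $m$ points is $\varepsilon^*$, and it is attained by $A_{\varepsilon^*}$. So the selected grid has width $\varepsilon^*$, and Lemma 1(a) gives the first claim.

Writing out the graph from the table of $F$ takes $O(n^2)$ time and memory. By Theorems 2 and 3, RaiseTrim supplies an optimal path in $O(n^3)$ time. $\square$

The original pseudocode leaves the method for selecting the path open and suggests Bellman–Ford. That choice makes at most $\min(m,n)$ rounds over $O(n^2)$ edges and meets the same bounds, but our proof does not need it.

## 4 Comparison with Earlier Proofs

Any proof has to explain why no competing variable does better, and how the optimum is found. Table 1 lists the answers.

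| | Cohen, Grinshpoun, and Weiss (2018) | Cohen, Grinshpoun, and Weiss (2022) | This paper |
|---|---|---|---|
| Why no competitor is better | Two successive transformations, each checked in four cases | Optimality of a greedy scan for fixed $\varepsilon$, and a proof that $\varepsilon^*$ lies in a candidate list | One pigeonhole inequality |
| How the optimum is found | Bottleneck path with a bound on the number of edges | Sorting and binary search, or search in a sorted matrix | Repeat $\varepsilon\leftarrow g(A_\varepsilon)$ |
| Best stated time | $O(n^3)$ | $O(n\log n)$ | $O(n^3)$ |

*Table 1: Three proofs for the one-sided problem.*

The 2018 proof starts from a variable that attains the infimum $\varepsilon^*$. It moves the support of that variable into $S$ and then redistributes the mass. We only evaluate a competitor's CDF at two points, and attainment of the infimum is part of the conclusion of Theorem 1.

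The 2022 argument is the closest to ours. Its procedure *dual* is a greedy scan, shown to use the fewest values for a given error by arguing that the level sets of its CDF cannot be extended. That makes the scan a yes-or-no test, so separate arguments are needed to decide which thresholds to test and how to search among them. Lemma 1(b) instead extracts a number, $g(A_\varepsilon)$, from a failed scan. This number is both the reason the scan had to fail and the next threshold, so one inequality does the work of all three steps. The price is the running time, which matches the original theorem but not the faster later algorithms.

For the later work, this comparison is based on the 2022 preprint. We have not examined the full texts of the 2019 and 2024 publications.

## 5 Discussion and Related Work

The proof also gives a min–max formula. If $m<n$, then $A_0=S$ is too large, so RaiseTrim makes at least one update. Its last update sets $\varepsilon$ to the gap of a grid with more than $m$ points. Together with Lemma 1 and Theorem 2, this shows that

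$$\varepsilon^*=\min_{|A|\le m}w(A)=\max_{|A|>m}g(A),$$

where $A$ ranges over grids. The last two scans therefore give an optimal approximation and a certificate of its optimality that can be checked in linear time.

Several ingredients come from earlier work. The scan of Definition 4, and the computation in Lemma 1(a), are due to Cohen, Shimony, and Weiss (2015). The lower bound of Cohen, Fried, and Weiss (2018) for the two-sided problem also uses the fact that a competitor's CDF is flat between its atoms. Berger and Xu (2018) characterize best finitely supported approximations of general compactly supported distributions under several two-sided metrics.

In geometric terms, $w(A)$ is the largest diameter of the groups into which $A$ cuts the numbers $F(x_1),\dots,F(x_n)$. From this viewpoint, Lemma 1(b) is the familiar lower bound from $m+1$ well-separated points in clustering (Gonzalez 1985). The min–max formula is an analogue of the duality between centers and dispersion on trees (Shier 1977). Raising a threshold to the least value that changes a greedy scan is the idea behind the bidding algorithm of Pınar and Aykanat (2004) for partitioning sequences. The connection with step-function fitting was noted by Cohen, Grinshpoun, and Weiss (2022). When speed matters, the algorithms for that problem and for centers on a line are the natural tools (Chen, Li, and Wang 2013; Stout 2014).
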